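\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\JM}{J_{\mathrm{MM}}}
\newcommand{\JO}{J_{\mathrm{OQ}}}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}

\title{The Worst-Case Backlog of Maximal Matching Switching\\ with Speedup and Dependent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cogill and Lall showed that, under independent uniform Bernoulli traffic, maximal matching scheduling with speedup $s\ge3$ keeps the average backlog of a switch within a constant factor of output queueing. For large switches their factor is $10/3$ at $s=3$ and tends to $2$ as $s$ grows. We study how far such a guarantee can be improved for all traffic that is IID over time slots and loads every port equally, allowing dependence among the arrivals within a slot. Over this class and all maximal matching policies, the worst ratio is $1+\Theta(s^{-3})$ for $s\ge3$, and is at most $4/3$ at $s=3$. At speedup $2$ there is no constant bound. For every load $\lambda$ near $1$ we construct a very large switch, a traffic distribution and a policy with ratio $\Omega((1-\lambda)^{-1/2})$. The upper bounds include the Bernoulli model. The lower bounds use dependent inputs and nonuniform rate matrices.
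\end{abstract}

\section{Introduction}

A crossbar switch moves cells from $N$ inputs to $N$ outputs, each of which can transmit one cell per time slot. An output queued switch delivers every cell to its output at once. This minimizes the backlog, but may take $N$ rounds of scheduling in a slot. A combined input-output queued (CIOQ) switch performs only $s$ rounds, where $s$ is called the \emph{speedup}, and keeps the remaining cells at the inputs. The price is that an output can fall idle while a cell addressed to it is still waiting.

With a carefully chosen scheduler, speedup $2$ removes this price entirely \cite{Chuang,Krishna}. A more basic question is what can be guaranteed when each round uses an \emph{arbitrary} maximal matching. It was shown in \cite{Dai} that speedup $2$ guarantees full throughput. Backlog bounds at speedup $2$ for Bernoulli traffic were given in \cite{Leonardi,Shah}. As summarized in \cite{CL}, the first gives a ratio to output queueing that diverges as the load $\lambda$ approaches $1$, and the second gives the ratio $5$. Bounds for maximal scheduling with bursty arrivals appear in \cite{Neely}. In switch terms, they concern the input queues.

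Our starting point is the work of Cogill and Lall \cite{CL}. For independent uniform Bernoulli arrivals and $s\ge3$, they bounded the ratio of the total backlog to that of output queueing by
\begin{equation}\label{eq:CL}
\frac{N}{N-1}\cdot\frac{2(s-1)^2+(s-1)}{(s-1)^2-1}.
\end{equation}
For large switches this expression tends to $2$ as $s$ grows, and it has a pole at $s=2$. The drift computation behind it uses only independence between slots and the first two moments of the arrivals at each port. It is therefore natural to examine these two features for all traffic that is IID over slots and loads the ports equally.

In this paper we show that, for this class, the limit $2$ can be removed and the pole cannot. Let $\rho(s,\lambda)$ be the supremum of the ratio over all switch sizes, all such traffic of load $\lambda$, and all maximal matching policies. We prove that
\begin{equation}\label{eq:three}
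1+\frac{10^{-5}}{s^3}\;\le\;\sup_{\lambda<1}\rho(s,\lambda)\;\le\;
1+\min\left\{\frac1{s(s-2)},\frac4{(s-2)^3}\right\}\qquad(s\ge3),
\end{equation}
and that, for an absolute constant $c>0$ and all $\lambda$ near $1$,
\begin{equation}\label{eq:two}
\frac{c}{\sqrt{1-\lambda}}\;\le\;\rho(2,\lambda)\;\le\;1+\frac{\lambda}{4(1-\lambda)}.
\end{equation}
The lower bound in (\ref{eq:two}) is our main result. Although speedup $2$ guarantees throughput, the least integer speedup that guarantees a constant backlog ratio in this class is exactly $3$. To our knowledge this separation is new. Our examples have dependent inputs, so they do not contradict bounds that assume independent inputs.

\section{Preliminaries}

\subsection{Maximal Matchings}

In each round, join input $i$ to output $j$ if $i$ holds a cell for $j$. A \emph{maximal matching policy} selects a maximal matching in this graph and sends one cell along each selected edge. The selection may depend on the past and may be randomized. Section~\ref{sec:markov} shows that our lower bounds also hold for randomized policies that see only the current queue lengths.

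We will describe policies by \emph{prescribing} a matching, together with the cells it carries, and then extending it greedily to a maximal matching. A matching \emph{covers} an input-output pair if it uses at least one of the two ports. The extension never takes a cell from a pair covered by the prescription. This is how our policies keep cells waiting.

\subsection{The Switch Model}

The switch starts empty. In each slot, cells arrive, $s$ rounds of scheduling take place, and each nonempty output queue transmits one cell. The backlog is the number of cells in the switch just after the arrivals. Up to the placement of the slot boundary, this is the convention of \cite{CL}. We write $\JM$ for the limit superior of the time average of the expected backlog under a given policy.

We say that traffic has \emph{load} $\lambda\in(0,1)$ if the arrival matrices are IID over slots, each input receives at most one cell per slot, and every input and every output has mean arrival rate $\lambda$. Let $A_j(t)$ be the number of cells for output $j$ arriving in slot $t$. The standard formula for a discrete-time queue, used also in \cite{CL}, gives the average backlog under output queueing:
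\begin{equation}\label{eq:OQ}
\JO=\lambda N+\frac{V}{1-\lambda},\qquad\text{where}\quad V=\sum_{j=1}^N E\binom{A_j(t)}2 .
\end{equation}
Independent uniform Bernoulli traffic has $V=(N-1)\lambda^2/2$.

Let $Z_j(t)$ be the number of cells for output $j$ anywhere in the CIOQ switch at the end of slot $t$. Let $Q_j(t)$ be the same quantity under output queueing with the same arrivals. By induction, $Z_j(t)\ge Q_j(t)$. A cell is \emph{stranded} in a slot if it is at its input at the end of the slot and its output has transmitted nothing in that slot.

\begin{lem}\label{lem:strand}
Let $\Gamma_n$ be the number of pairs (cell, slot), within the first $n$ slots, such that the cell is stranded in the slot. Then
\[
\JM\le \JO+\frac1{1-\lambda}\limsup_{n\to\infty}\frac{E\Gamma_n}{n}.
\]
\end{lem}

\begin{proof}
Let $e_j(t)\in\{0,1\}$ indicate a transmission by output $j$. Then
\[
\binom{Z_j(t)}2-\binom{Z_j(t-1)}2=Z_j(t-1)A_j(t)+\binom{A_j(t)}2-Z_j(t)+(1-e_j(t))Z_j(t).
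\]
The last term counts the stranded cells for $j$. Since $A_j(t)$ is independent of $Z_j(t-1)$, summing and taking expectations gives
\[
(1-\lambda)\sum_{t\le n}\sum_jEZ_j(t)\le nV+E\Gamma_n .
\]
The backlog in slot $t$ is $\sum_j(Z_j(t-1)+A_j(t))$, so the claim follows from (\ref{eq:OQ}).
\end{proof}

\section{Main Results}

We proceed in three stages: (i) we bound the backlog of every maximal matching policy, (ii) we show that this bound has the right order in $s$, and (iii) we construct the example for speedup $2$. We then remove the need for memory in the two examples.

\subsection{An Upper Bound}

The first step is to count pairs of cells that obstruct each other. This is a round-by-round form of the quadratic drift arguments in \cite{CL,Neely}. An additional factor of order $1/s$ comes from a covering argument of Vitali type.

\begin{thm}\label{thm:upper}
For any traffic of load $\lambda$ and any maximal matching policy with speedup $s\ge2$,
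\[
\JM\le\JO+\frac{\kappa_s\lambda}{s-2\lambda}\cdot\frac{V}{1-\lambda},
\]
where $\kappa_2=1/2$ and $\kappa_s=\min\{1/s,\,4/(s-2)^2\}$ for $s\ge3$.
\end{thm}

\begin{proof}
Consider the first $n$ slots. Let $S$ count the pairs (cell, slot) such that the cell is at its input at the end of the slot. Let $\Bin$ count the pairs (cell, round) such that the cell is at its input and that input sends a different cell. Let $\Bout$ count those such that the cell is at its input and a different cell is sent to its output. Maximality gives $sS\le\Bin+\Bout$.

Each event counted by $\Bin$ identifies two cells that were together at an input. A pair of cells is identified at most once, since one of them then leaves. The later of the two found the other waiting from the previous slot, and arrivals are independent of the past. Hence $E\Bin\le\lambda ES$. The same argument at the outputs, where two cells can also arrive together, gives $E\Bout\le\lambda ES+nV$. Therefore
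\[
ES\le\frac{nV}{s-2\lambda},\qquad E\Bin\le\frac{\lambda nV}{s-2\lambda}.
\]
By Lemma~\ref{lem:strand}, it remains to prove $\Gamma_n\le\kappa_s\Bin$. The input of a stranded cell sends other cells in all $s$ rounds of the slot, so $\Gamma_n\le\Bin/s$.

Now let $s\ge3$ and fix an input. For each slot $t$ in which it has a stranded cell, let $I_t$ be the interval of slots from the arrival of its oldest stranded cell through $t$. Write $a=|I_t|$. At most $a$ cells are stranded at this input in slot $t$.

The output of the oldest one received at most $a-1$ cells during $I_t$, because it has nothing to transmit in slot $t$. The input therefore sent at least $sa-(a-1)$ cells during $I_t$. At most $a-1$ of these arrived after the first slot of $I_t$, so at least $(s-2)a+2$ were present together in that slot. Each pair of them contributes to $\Bin$ during $I_t$. The contribution of this input during $I_t$ is thus at least $(s-2)^2a^2/2$.

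Go through the intervals $I_t$ in order of decreasing length, keeping each one that is disjoint from those already kept. Every $I_t$ meets a kept interval $I$ with $|I|\ge|I_t|$, and we charge $t$ to such an $I$. Fewer than $2|I|$ slots are charged to $I$, each with at most $|I|$ stranded cells. The input therefore contributes at most $2\sum|I|^2$ to $\Gamma_n$ and at least $\frac12(s-2)^2\sum|I|^2$ to $\Bin$, the sums being over kept intervals. Summing over inputs gives $\Gamma_n\le4\Bin/(s-2)^2$.
\end{proof}

Since $V/(1-\lambda)\le\JO$, this proves the upper bounds in (\ref{eq:three}) and (\ref{eq:two}). Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|}\hline
$s$&3&4&5&8&15\\\hline
Bound (\ref{eq:CL}) as $N\to\infty$&3.334&2.625&2.400&2.188&2.083\\\hline
Bound (\ref{eq:three})&1.334&1.125&1.067&1.019&1.002\\\hline
\end{tabular}
\caption{Upper bounds on $\JM/\JO$, rounded up.}\label{tab}
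\end{table}

\subsection{A Matching Lower Bound}

The next example shows that the order $s^{-3}$ cannot be improved.

\begin{thm}\label{thm:cubic}
For every $s\ge3$ there are a switch, traffic of load $1/2$, and a maximal matching policy with $\JM/\JO\ge1+10^{-5}s^{-3}$.
\end{thm}

\begin{proof}
Let $N=64s^2h$, where $h$ is a large integer. With probability $1/4$ a slot has a \emph{burst}, in which all inputs receive a cell for the same uniformly chosen output. With probability $1/4$, every input $i$ receives a \emph{diagonal} cell for output $i$. Otherwise nothing arrives. By (\ref{eq:OQ}), $\JO=N/2+N(N-1)/4\le N^2/2$.

Divide time into frames, each consisting of $8s$ subframes of $h$ slots. A frame has $N/8$ rounds. Put $N/8$ of the inputs into $8s$ groups of size $sh$, and call the others ungrouped. A burst is \emph{live} from its arrival until the end of the next frame, and an output is live while it has a live burst. A frame is \emph{good} if at least $sh$ distinct outputs received bursts in the preceding frame.

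In a good frame, choose $sh$ such outputs. During the $sh$ rounds of subframe $k$, match them to group $k$ by the $sh$ cyclic shifts, carrying cells of those bursts. In every round of every frame, match each remaining live output to a different ungrouped input holding a cell for it. This can be done greedily. There are at most $N/4$ live outputs, and a live burst has lost at most $N/4$ cells, so at least $5N/8$ ungrouped inputs still hold one. Live outputs are always matched by the prescription, so the burst cells at grouped inputs remain until they are needed.

Fix a frame other than the first, and an input $i$ in group $k$. Each of the $8sh$ slots of the preceding frame brings a burst to a new output with conditional probability at least $\frac14\cdot\frac78$. The frame is therefore good with probability tending to $1$ as $h\to\infty$. In that case the diagonal cells reaching input $i$ in subframe $k$ stay there through the end of the subframe. By the law of large numbers, with probability tending to $1$ they contribute at least $h^2/10$ to the sum of $Z_i(t)$ over the frame.

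The queue $Q_i$ is dominated by its stationary version, so it is zero at the start of the frame with probability at least $1/2$. Independently, output $i$ receives no burst during the frame with probability at least $31/32$. When both events occur, $Q_i(t)=0$ throughout the frame.

For large $h$, the sum of $Z_i(t)-Q_i(t)$ over the frame is thus at least $h^2/10$ with probability at least $1/3$. Summing over grouped inputs and dividing by the frame length,
\[
\JM-\JO\ge\frac N8\cdot\frac{h^2}{30}\cdot\frac1{8sh}=\frac{N^2}{122880\,s^3}\ge\frac{\JO}{61440\,s^3}.\qedhere
\]
\end{proof}

\subsection{A Lower Bound for Speedup 2}

Write $\eps=1-\lambda$. An output that once has a large backlog $h$ keeps much of it for about $h/\eps$ slots, wherever in the switch the cells are stored. We arrange ports along a line, and let a burst create such backlogs at about $L\approx\eps^{-1/2}$ positions. The output queued switch pays only for these. Our policy turns the burst into a wave of waiting cells, which travels about $L^2$ positions and leaves a comparable backlog at each of them.

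The difficulty is that IID traffic cannot follow the wave. Cells keep arriving on all links, and the unwanted ones must pass through without releasing those that are waiting. We first build a graph on which this is possible. It is a graph cover defined by permutations, as in \cite{GT}. The idea of realizing locally consistent labelings on a cover is taken from the study of message passing \cite{VK,RT}.

Assume $\eps\le10^{-5}$. Let $L$ be the largest multiple of $8$ with $10\eps L^2\le1$, and put $M=L^2/64$ and $d=\lceil1/\eps\rceil$. Then
\begin{equation}\label{eq:par}
96\le L\le M,\qquad \eps M\le\frac1{640},\qquad L\ge\frac1{4\sqrt\eps}.
\end{equation}
Define a set of \emph{labels}
\[
\Omega=\bigl(\{0,1\}\times\mathbb Z_{2L+1}\times\{1,\dots,d\}\bigr)\cup\{*\}.
\]
We speak of $0$-labels and $1$-labels according to the first coordinate. Put $m=|\Omega|$ and $F=m!$. Note that $1/\eps<m\le5Ld$.

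For integers $x<y\le x+L$ and $1\le k\le d$, define a permutation $\sigma_{xyk}$ of $\Omega$ as follows. Put $z=2y-x$, so that $x,y,z$ are distinct modulo $2L+1$. The permutation flips the first coordinate of a label, with six exceptions:
\begin{equation}\label{eq:sigma}
\begin{aligned}
(1,y,k)&\mapsto(1,x,k),&\quad(0,y,k)&\mapsto(1,z,k),&\quad(1,x,k)&\mapsto(0,y,k),\\
(0,z,k)&\mapsto(1,y,k),&(0,x,k)&\mapsto *,&*&\mapsto(0,x,k).
\end{aligned}
\end{equation}
The six images are $*$ and the flips of the five other exceptional labels, so this is indeed a permutation.

The \emph{core} has an input $(u,g)$ and an output $(u,g)$ for each integer \emph{position} $u\in[1-2L,M+2L]$ and each permutation $g$ of $\Omega$. These two ports are joined by a \emph{loop}. For positions $x<y\le x+L$, the \emph{links of type} $(x,y,k)$ join input $(x,g)$ to output $(y,\sigma_{xyk}g)$, and output $(x,g)$ to input $(y,\sigma_{xyk}g)$, for every $g$. The links of one type form a perfect matching between the ports at $x$ and the ports at $y$.

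An element $\omega\in\Omega$ gives each port $(u,g)$ the label $g(\omega)$. If $\omega$ is uniform, then so is the label of each port. On a link of type $(x,y,k)$, the label at the $y$-end is the image under $\sigma_{xyk}$ of the label at the $x$-end.

Let $\mathcal A(\omega)$ consist of the links of each type $(x,y,k)$ whose end labels are $(1,y,k)$ at $x$ and $(1,x,k)$ at $y$, together with the loops at each position $u$ whose label is $*$ or of the form $(1,u,k)$. The label of a port determines its only possible edge in $\mathcal A(\omega)$, so $\mathcal A(\omega)$ is a matching. At positions in $[1-L,M+L]$ it matches exactly the ports that do not have a $0$-label. This will be our arrival pattern.

The wave advances in steps $r=1,\dots,M$. A link of type $(x,y,k)$ is \emph{active} in step $r$ if $x\le r\le y$. We need two kinds of matchings that cover the active links.

Given $\omega$ and $w\in[r-L,\,r-L/2-1]$, the \emph{wave matching} for step $r$ is obtained from $\mathcal A(\omega)$ by the following changes, made for every $k$.
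\begin{enumerate}
\item[(a)] Delete the links of types $(r,y,k)$, for all $y>r$.
\item[(b)] For each $x\in[r-L,r-1]$, add the links of type $(x,r,k)$ with label $(0,r,k)$ at $x$. Their label at $r$ is $(1,2r-x,k)$.
\item[(c)] Delete the loops at $w$ with label $(1,w,k)$, and add the links of type $(w,r,k)$ with label $(1,w,k)$ at $w$. Their label at $r$ is $(0,r,k)$.
\end{enumerate}
Given a bijection $\pi:[r-L/2,\,r-1]\to[r,\,r+L/2-1]$ and an index $k$, the \emph{leak matching} for step $r$ consists of all links of the types $(x,\pi(x),k)$.

\begin{lem}\label{lem:cover}
Every wave matching and every leak matching for step $r$ is a matching, and covers all links that are active in step $r$.
\end{lem}

\begin{proof}
A leak matching matches each port at the positions in $[r-L/2,\,r+L/2-1]$ exactly once. An active link with both ends outside this interval would have $y-x>L$, which is impossible.

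For a wave matching, each end of an added link either has a $0$-label or has been freed by a deletion in (a) or (c). The position and label of that end determine the added link. So the result is a matching. It matches the following ports:
\begin{itemize}
\item at positions in $[r-L,r]$, those with label $*$, a $1$-label, or a label $(0,r,\cdot)$;
\item at positions in $[r+1,r+L]$, those with label $*$ or a $1$-label other than $(1,r,\cdot)$.
\end{itemize}
Take an active link of type $(x,y,k)$ whose $y$-end is unmatched. If that end has a $0$-label, then by (\ref{eq:sigma}) the $x$-end has a $1$-label or $*$, and is matched. Otherwise $y>r$ and the label is $(1,r,k')$ for some $k'$. Here $r$ differs from both $y$ and $2y-x$ modulo $2L+1$. The label at the $x$-end is therefore $(0,r,k')$, unless $(r,k')=(x,k)$, in which case it is $(1,y,k)$. In both cases the $x$-end is matched.
\end{proof}

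We can now place the core in a switch and prove the main result.

\begin{thm}\label{thm:two}
There is an absolute constant $c>0$ with the following property. For every $\lambda=1-\eps$ with $0<\eps\le10^{-5}$, there are an $N\times N$ switch, traffic of load $\lambda$ with $V\le N/3$, and a maximal matching policy with speedup $2$, such that
\[
\JO\le\frac{N}{2\eps}\qquad\text{and}\qquad\JM\ge\frac{cN}{\eps^{3/2}}.
\]
\end{thm}

\begin{proof}
Put $\alpha=\frac23(1-2\eps)$ and $\theta=\alpha/m$. We use two further integers. The first, $K$, is chosen below and depends only on $\eps$. The second, $T$, is then taken sufficiently large. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $\eps$ and $K$ fixed.

\medskip\noindent\emph{Regular traffic.}
Take $d$ copies of the core. Independently for each copy, each slot is of one of four kinds.
\begin{enumerate}
\item[A.] With probability $\alpha$, a uniform $\omega$ is drawn and one cell arrives on each edge of $\mathcal A(\omega)$. Each core input with a $0$-label receives a \emph{spare} cell.
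\item[B.] With probability $\alpha/2$, two cells arrive for each core output, at two additional inputs dedicated to that output. Each core input receives a spare cell.
\item[C.] With probability $\eps$, each core input receives a spare cell.
\item[D.] With probability $\eps$, nothing arrives.
\end{enumerate}
Each core input has $2(4K+1)$ dedicated \emph{helper} outputs, and addresses each spare cell to a uniformly chosen one. In the same slot, $4K$ \emph{filler} cells arrive for that helper, at $4K$ inputs dedicated to it.

A given link receives cells at rate $\theta$. Core inputs have load at most $\lambda$, and the additional ports have load at most $1/2$. A core output has load at most
\[
\alpha\left(\frac12+\frac1{2m}\right)+\alpha\le1-\frac53\eps .
\]
Each core input receives spare cells at rate
\[
\alpha\left(\frac12-\frac1{2m}\right)+\frac\alpha2+\eps>\alpha .
\]
Consider consecutive blocks of $K$ slots in one copy. Call a block \emph{bad} if its number of A-slots exceeds the number of spare cells received by some core input in the preceding block. By the last inequality and the law of large numbers, we can fix $K$ so that a block is bad with probability at most $\theta/(48M^2)$.

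\medskip\noindent\emph{Bursts.}
Let $H=16MT$ and $p=\eps/(2H)$. The $2LF$ core outputs at positions in $[1-L,L]$ are the \emph{triggers} of a copy. Add $2LF$ groups of $H$ \emph{burst inputs}, and let each group serve the corresponding trigger in all $d$ copies. Each burst input also has one dedicated output.

In each slot, independently of the regular traffic, at most one of the following occurs. For each copy, with probability $p$ there is a \emph{burst}, in which every burst input receives a cell for its trigger in that copy. With probability $\lambda-dp$, every burst input receives a cell for its dedicated output. Burst inputs then have load exactly $\lambda$. Bursts add $\eps/2$ to the load of a trigger, so no port has load above $\lambda$.

\medskip\noindent\emph{Equalizing the loads.}
Add $O(1)$ ports to make the switch square. Let $\delta_i$ and $\delta'_j$ be the amounts by which the loads of input $i$ and output $j$ fall short of $\lambda$. These have equal totals. Whenever input $i$ has no other arrival, give it a cell with probability $\delta_i/(\delta_i+\eps)$, addressed to $j$ with probability proportional to $\delta'_j$. The resulting traffic is IID over slots and has load $\lambda$.

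Only $O(1)$ inputs are not burst inputs. Hence
\[
N=2LFH+O(1),\qquad V=dp\cdot2LF\binom H2+O(1)\le\frac{(1+\eps)N}4+O(1).
\]
For large $T$ this gives $N\le33LFMT$ and $V\le N/3$. By (\ref{eq:OQ}), $\JO\le N/(2\eps)$.

\medskip\noindent\emph{The policy.}
We may assume that the policy knows the random choices used to generate the current arrivals, since it can sample them from their conditional law given the arrival matrix.

In every round, a helper for which a filler is waiting is prescribed a filler, unless it is prescribed a spare cell below. Thus a spare cell stays at its input for at least $2K$ slots unless it is prescribed.

Each copy waits for a burst, runs an \emph{episode} starting in the slot of that burst, and then waits again. An episode consists of an initial stage of $4MT$ slots followed by steps $1,\dots,M$. Step $r$ lasts $T_r$ slots, where for any integer $r$ we write
\[
T_r=(2M-r)T .
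\]
The episode lasts at most $3M^2T$ slots. Blocks are counted from its start, and we take $4MT\ge K$.

In each round of the initial stage, every trigger is prescribed a cell of the burst that started the episode. At least $H/2\ge d$ such cells remain for it, so different copies can use different burst inputs. In step $r$ the prescription depends on the kind of slot.
\begin{itemize}
\item In an A-slot, round 1 uses the wave matching for the current $\omega$ and a uniformly chosen $w$. In round 2, each core input sends a spare cell from the preceding block, if it has one left.
\item In a B-slot, each core output is sent its two new cells, one in each round.
\item In a C-slot or D-slot, each round uses a leak matching with uniformly chosen $\pi$ and $k$.
\end{itemize}
All these random choices are independent. The edges that a wave matching retains from $\mathcal A(\omega)$ carry the cells that have just arrived on them. The links added in (b) and (c), and the links of leak matchings, carry \emph{stored} cells. For a link of type $(x,y,k)$ with $x\le M$ and $y\ge1$, the stored cells are those brought by $\mathcal A(\omega)$ during step $x$, or during the initial stage if $x\le0$. If a required stored cell is missing, that link is omitted from the prescription.

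\medskip\noindent\emph{The stored cells suffice.}
Fix an episode and such a link. The mean number of cells stored on it is at least $\theta T_x$. For $x\le0$ this uses $T_x\le(2M+L)T\le4MT$. All demands for these cells come after they have arrived, and are of three kinds.
\begin{enumerate}
\item Rule (b) applies only in step $y$. Its mean demand is at most $\theta T_y$. (If $y>M$ there is no demand, and $T_y\ge0$ by (\ref{eq:par}).)
\item Rule (c) applies only in step $y$, and only if $y-x>L/2$. Its mean demand is at most
\[
2MT\cdot\theta\cdot\frac{4(y-x)}{L^2}\le\frac14\theta(y-x)T .
\]
\item Leak matchings use the link in at most $y-x$ steps, each of at most $2MT$ slots. A slot has $4\eps$ leak rounds on average, and each uses the link with probability at most $2/(Ld)\le20\theta$. By (\ref{eq:par}), the mean demand is at most
\[
160\,\eps M\,\theta(y-x)T\le\frac14\theta(y-x)T .
\]
\end{enumerate}
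Since $T_x-T_y=(y-x)T$, the mean supply exceeds the mean demand by at least $\theta T/2$. There are $O(1)$ links, and each supply or demand is a sum of $O(T)$ independent bounded variables. With probability tending to $1$, all of them are within $o(T)$ of their means. Also, the expected number of slots of the steps that lie in bad blocks is at most $\theta T/16$. With probability at least $3/4$ there are at most $\theta T/4$ such slots.

Suppose these events occur. In the initial stage, the links being filled end at triggers and so are covered. As long as no stored cell has been missing, Lemma~\ref{lem:cover} shows that the active links are covered in all wave and leak rounds. They are covered in B-slots because all core outputs are matched. In round 2 of an A-slot outside a bad block, they are covered because all core inputs are matched.

A link is active from the step in which it is filled (or from step $1$ if $x\le0$) through the last step in which it is used. During that time the greedy extension therefore takes at most $\theta T/4$ of its stored cells. By induction over the rounds, no stored cell is ever missing.

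\medskip\noindent\emph{The backlog.}
Consider an output $j$ at position $r\in[1,M]$. It is an end of $Ld$ links of types $(x,r,k)$. At the start of step $r$, each of these holds at least the $\theta T_r-o(T)$ cells that rule (b) is about to demand. At that time, for large $T$,
\[
Z_j\ge Ld\,\theta MT-o(T)\ge\frac\alpha5MT-o(T)\ge\frac{MT}8 .
\]
Cells for $j$ other than burst cells arrive at rate at least $1-2\eps$, with $O(1)$ arrivals per slot. By Kolmogorov's inequality, with probability tending to $1$ their cumulative number stays within $o(T)$ of its mean throughout the episode, for all core outputs at once. At most one cell leaves output $j$ per slot. So for the rest of the episode,
\[
Z_j\ge\frac{MT}8-2\eps\cdot3M^2T-o(T)\ge\frac{MT}{10}.
\]

For large $T$, all the events we have used hold together with probability at least $1/2$, whatever the history before the episode. In that case, throughout step $r$ there are $rF$ outputs with $Z_j\ge MT/10$. Each step lasts at least $MT$ slots. The expected sum of $Z_j$ over the core outputs of the copy and the slots of the episode is therefore at least
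\[
\frac12\sum_{r=1}^M rF\cdot\frac{MT}{10}\cdot MT\ge\frac{FM^4T^2}{40}.
\]
The starting times of the episodes of a copy form a renewal process, with mean spacing at most $3M^2T+1/p\le33MT/\eps$. Summing over the $d\ge1/\eps$ copies,
\[
\JM\ge\frac{FM^3T}{1320}\ge\frac{NM^2}{43560\,L}=\frac{NL^3}{43560\cdot64^2}.
\]
The theorem follows from $L\ge1/(4\sqrt\eps)$.
\end{proof}

This proves the lower bound in (\ref{eq:two}). The traffic is not unusually hard for output queueing: since $V\le N/3$, its value of $\JO$ is smaller than that of uniform Bernoulli traffic with the same $N$ and $\lambda$. By Theorem~\ref{thm:upper}, one more round per slot brings every maximal matching policy within a factor $4/3$ of $\JO$ on this same traffic.

\subsection{Policies Without Memory}\label{sec:markov}

The schedules in \cite{CL} depend only on the current queue lengths, whereas our policies use clocks. If randomization is allowed, a standard occupation measure argument removes this difference.

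\begin{lem}\label{lem:markov}
Let $s\ge2$, and consider traffic of load $\lambda$ in which a slot without arrivals has positive probability. Fix a maximal matching policy and $R>0$. Let $J_R$ be defined like $\JM$, with the backlog truncated at $R$. Then some randomized maximal matching policy, whose schedule for each slot depends only on the current queue lengths, has average backlog at least $J_R$.
\end{lem}

\begin{proof}
Take as the state all queue lengths just after the arrivals, with one queue for each input-output pair and one for each output. Average the joint law of the state and the slot's schedule over the first $n$ slots. By Theorem~\ref{thm:upper} these averages are tight. Take a limit along a subsequence attaining $J_R$.

The limit satisfies the balance equations. Its state marginal is therefore stationary for the policy that draws the schedule from the limiting conditional law given the state, and acts arbitrarily in states of measure zero. The mean truncated backlog under this marginal is $J_R$. Slots without arrivals lead from every state to the empty state. Hence the stationary law is unique, and the time averages from the empty state converge to it.
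\end{proof}

Both examples have slots without arrivals. The backlog counted in Theorem~\ref{thm:two} is bounded, so that estimate holds for $J_R$ when $R$ is large. The backlog counted in Theorem~\ref{thm:cubic} is a bounded quantity plus the output queued backlog, which is dominated by a stationary law with finite mean. The loss from truncation therefore tends to zero as $R\to\infty$, and is absorbed by the gap between $1/61440$ and $10^{-5}$. Both theorems thus hold for the policies of Lemma~\ref{lem:markov}.

\section{Conclusions}

We have studied the worst maximal matching policy under traffic that is IID over slots and loads all ports equally. In this class the ratio to output queueing is $1+\Theta(s^{-3})$ for $s\ge3$, and is unbounded for $s=2$. The constant in \cite{CL} can therefore be brought close to $1$. Its requirement $s\ge3$ cannot be removed by any argument that applies to the whole class.

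Two questions remain. At speedup $2$, our bounds place the growth of the worst ratio between $(1-\lambda)^{-1/2}$ and $(1-\lambda)^{-1}$, and we have not determined the exponent. Also, the switch in Theorem~\ref{thm:two} has size at least exponential in $1/(1-\lambda)$. We do not know whether the same separation occurs in switches of polynomial size.

\end{document}
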